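# When SGD Noise Hurts and When It Helps: Non-Monotonic Test Error and a Critical Temperature in Networks Learning a Halfspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Sclocchi, Geiger and Wyart observed that the test error of a lazily initialized network can first rise and then fall as the temperature $T$ of stochastic gradient descent (SGD) grows. The fall begins at a temperature $T_c$ that is a power of the training set size $P$. They left the cause of this behaviour open. We prove both phenomena for their synthetic data: a halfspace with $d$ Gaussian nuisance directions and density $|x_1|^\chi$ near the boundary. We take $P=d^{1+s}$ with $0<s\le1/5$ and run single-sample SGD until the hinge loss vanishes. Rates hold up to logarithms.

*(i)* We first consider a wide five-hidden-layer ReLU network with normalized weights and a linear skip connection, with all layers trained. For $\chi=0$, its final test error is at most $(P/d)^{-4/9}$ at low $T$, of order $(P/d)^{-1/3}$ at intermediate $T$, and at most $(P/d)^{-1}$ at very high $T$. Noise thus changes the exponent of the learning curve, in both directions.

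*(ii)* For a shallow version, with a frozen hidden layer and a suitable even activation, we locate the transition at $T_c=d^{-1/2}(P/d)^{-1/(3+\chi)}$. There the network leaves the lazy regime and its error starts to fall. Without normalization, the fall never occurs.

## 1 Introduction

An overparametrized network can fit its training set in many ways, and the noise of SGD helps decide which fit is reached. Sclocchi, Geiger and Wyart (2023), hereafter SGW, isolated this effect by training until the hinge loss is exactly zero. They varied the temperature $T$, the number of examples $P$, and the output scale $\alpha$. Large $\alpha$ makes gradient descent lazy, that is, equivalent to a kernel method (Jacot et al., 2018; Chizat et al., 2019). Two of their findings lack a theory.

*Sign of the effect:* For convolutional networks at large $\alpha$, noise first degrades performance and then improves it. SGW close by asking what sets this sign, and how it depends on the data and the architecture.

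*Characteristic temperature:* The improvement starts at $T_c\sim P^{-a}$, where the relative change of the weights reaches order one. Their solvable model, the perceptron, is always lazy and has no such transition.

### 1.1 This work

We answer these questions for specific networks trained on the synthetic data of SGW, with batch size one and $P=d^{1+s}$, $0<s\le 1/5$. Set
$$p=\frac Pd,\qquad \gamma=\frac1{3+\chi},\qquad \beta=\frac{1+\chi}{3+\chi}.$$
Our results concern the predictor at the end of training and hold up to logarithms.

- **(i) In the lazy regime, noise is detrimental.** If the nonlinear part of the kernel is strong enough, the error is at most $p^{-\beta(1+\gamma)}$ at low $T$ and of order $p^{-\beta}$ for $T\gg1/\alpha$. The ReLU kernel with five hidden layers qualifies.

- **(ii) Larger noise is beneficial if the nonlinear part of the network saturates.** For a skip connection plus a branch of bounded complexity, the error falls to $1/p$ at high $T$.

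- **(iii) Both effects occur in one deep ReLU network**, with normalized layers and a skip connection (Theorem 1). Here we only confine the second transition between two distant powers of $P$.

- **(iv) In a shallow normalized network with frozen even features, the transition is at $T_c=d^{-1/2}p^{-\gamma}$** (Theorem 2). It coincides with the exit from the lazy regime, as SGW hypothesized.

One mechanism explains both signs. Noise keeps the uninformative weights at size $T$, so examples near the boundary are misclassified by an amount of order $T$. A lazy network memorizes these examples and stops with the noise frozen in. A normalized network can memorize only about $1/T^2$ examples at that amplitude. At high $T$ it must therefore keep growing its informative weight.

### 1.2 Related works

The exponent $1/3$ is classical for the *one-pass* perceptron (Baum, 1990; Biehl & Riegler, 1994; see also Kühn et al., 2026). Sclocchi & Wyart (2024) extend it to $\beta$ through a diffusion approximation. They also predict that the perceptron trained to zero loss has error of order $1/P$. By (i), a lazy network trained to zero loss stays at the one-pass rate.

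The closest antecedent of (i) is the replica analysis of support vector machines by Dietrich et al. (1999). They reduce the kernel to a linear part plus a diagonal (see also El Karoui, 2010). For $\chi=0$ they find the scales called $\ell$ and $S$ below, and an error $p^{-2/3}$. They do not study SGD.

Benefits of large steps or of noise have been proved for multi-pattern data (Li et al., 2019; Lu et al., 2024) and for diagonal networks (Pesme et al., 2021). Noise-driven exit from the lazy regime is studied by Gess & Heydecker (2026) and Zhang et al. (2026). We know of no earlier proof of the non-monotonic curve of SGW or of their law for $T_c$.

Our proofs use the perceptron argument of Novikoff (1962) in the form given by Freund & Schapire (1999), and sample compression (Littlestone & Warmuth, 1986). Brutzkus et al. (2018) combined these two tools for networks. Dasgupta et al. (2009) used the fact that perceptron steps are too large to preserve high accuracy. Our difficulty is to establish this at the stopping time, which is selected for fitting the data.

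## 2 Main results

### 2.1 General setting and notation

Inputs are $x=d^{-1/2}(x_1,x_\perp)$. Here $x_\perp\sim\mathcal N(0,I_d)$, and $x_1$ is independent with density proportional to $|x_1|^\chi e^{-x_1^2/2}$, $\chi\ge0$. The label is $y=\operatorname{sign}x_1$. We draw $P=\lfloor d^{1+s}\rfloor$ examples, with $s\in(0,1/5]$ fixed, and let $d\to\infty$.

The predictor $F$ vanishes at initialization. The loss is $(\kappa-yF)^+$, with $\kappa=1/\alpha$. Example $i$ is *unfitted* if $f_i:=y_iF(x_i)<\kappa$. Each step draws $i$ uniformly and, if it is unfitted, performs the *update*
$$w\leftarrow w+T\,y_i\nabla_wF(x_i).$$
Training stops when all examples are fitted. We write $M$ for the total number of updates and $\epsilon=\Pr(yF(x)\le0)$ for the final test error. Let
$$L=\log P,\qquad \ell=p^\gamma,\qquad S=\lceil d\ell^2\rceil,\qquad \mu=T+\kappa .$$
Note that $S/P$ is of order $\ell^{-(1+\chi)}=p^{-\beta}$.

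Constants $c,C>0$ do not depend on $d,T,\kappa$. We write $X\lesssim Y$ for $X\le L^CY$, and $X\approx Y$ if this holds in both directions. "W.h.p." means with probability tending to one over the data, the initialization and the draws. The parameters $T,\kappa$ are any deterministic sequences in the stated ranges.

### 2.2 Performance of a deep network in the $(\alpha,T)$ plane

Let $f(W,x)$ be the bias-free ReLU network with five hidden layers of width $h$:
$$a^0=x,\qquad a^l=\sqrt{2/h}\,(W^la^{l-1})^+,\qquad f=W^6a^5 .$$
The initial weights $W_0$ are standard Gaussian. We normalize each layer, in the spirit of Salimans & Kingma (2016), and add a skip connection initialized at $v=0$:
$$F(x)=v\cdot x+2\big[f(\bar W,x)-f(W_0,x)\big],\qquad \bar W^l=\frac{\|W^l_0\|_F}{\|W^l\|_F}\,W^l. \tag{1}$$
The vector $v$ and all layers $W^l$ are trained.

**Theorem 1.** *Let $h=P^{C_0}$, with $C_0$ a large enough fixed integer. There is $C_1$ such that, for $\kappa\le P^{-C_1-1}$ and in each range below, w.h.p. the training of (1) stops and:*

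- *(a) if $T\le\kappa$, then $\epsilon\lesssim p^{-\beta}(p^{-\gamma}+T/\kappa)^\beta$;*
- *(b) if $L\kappa\le T\le P^{-C_1}$, then $\epsilon\approx p^{-\beta}$;*
- *(c) if $T\ge P^{C_1}$, then $\epsilon\lesssim 1/p$.*

*Parts (a) and (b) also hold, for every $\kappa>0$ and with no upper limit on $T$ in (b), for the kernel dynamics $F\leftarrow F+Ty_iK(x_i,\cdot)$. Here $K(x,x')=|x||x'|\,\Theta(\cos(x,x'))$, where $\Theta$ is any fixed function that is $C^3$ near $0$ and satisfies*
$$\Theta(0)>0,\qquad\Theta'(0)>0,\qquad \Theta(1)>3\Theta'(0)+\tfrac32\Theta(0). \tag{2}$$
*This includes the lazy infinite-width limit of $f$ itself.*

### 2.3 Role of the size of the training set

To locate the transition, we use a shallow network. Let $\phi$ be even, bounded and $C^2$, with two bounded derivatives. For $Z\sim\mathcal N(0,1)$, assume
$$\mathbb E\phi(Z)=\mathbb E\phi''(Z)=0,\qquad \mathbb E\phi(Z)^2>2 .$$
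A suitable combination of $\cos z$, $\cos2z$ and $\cos 3z$ qualifies.

Let $h\ge d^4$ be even and $\Phi(x)=h^{-1/2}(\phi(w_j\cdot x))_{j\le h}$. The $w_j$ are frozen standard Gaussian vectors, duplicated in pairs: $w_{2j}=w_{2j-1}$. We train $v$ and $\theta$ in
$$F(x)=v\cdot x+\frac{\theta\cdot\Phi(x)}{\|\theta\|}, \tag{3}$$
starting from $v=0$ and $\theta_0=h^{-1/2}((-1)^j)_{j\le h}$. Let $\Delta w$ be the largest value of $\|\theta-\theta_0\|/\|\theta_0\|$ during training.

**Theorem 2.** *Let $T_c=d^{-1/2}p^{-\gamma}$ and $\kappa\le T_c/\ell$. In each range below, w.h.p. the training of (3) stops and:*

- *(a) if $T\le\kappa$, then $\epsilon\lesssim p^{-\beta}(p^{-\gamma}+T/\kappa)^\beta$;*
- *(b) if $L\kappa\le T\le T_c/L$, then $\epsilon\approx p^{-\beta}$ and $T/T_c\lesssim\Delta w\le CT/T_c$;*
- *(c) if $T\ge L^4T_c$, then $\epsilon\lesssim p^{-\beta}(T_c/T)^2+1/p$ and $\Delta w\ge c$.*

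*If the denominator in (3) is removed, then $\epsilon\approx p^{-\beta}$ for all $T\ge L\kappa$.*

In the notation of SGW, $\Delta w\sim T^\delta P^\gamma$ with $\delta=1$, and their relation $a=\gamma/\delta$ holds.

| Temperature | Test error of (3) | Case $\chi=0$ |
|---|---|---|
| $T\le\kappa/\ell$ | $\lesssim p^{-\beta(1+\gamma)}$ | $\lesssim p^{-4/9}$ |
| $L\kappa\le T\le T_c/L$ | $\approx p^{-\beta}$ | $\approx p^{-1/3}$ |
| $T\ge d^{-1/2}$ | $\lesssim p^{-1}$ | $\lesssim p^{-1}$ |

## 3 Interpretation of the results

Both theorems follow from two statements that do not refer to a particular architecture.

Write $yx=d^{-1/2}(t,\zeta)$ and $\xi=y|x|$. The variables $y$, $t=|x_1|$ and $\zeta\sim\mathcal N(0,I_d)$ are independent. Let $n_i$ count the updates made so far on example $i$, and let $m=\sum_in_i$. We often use $m\le\sqrt P\|n\|$ and $m\le\|n\|^2$. Define the signal and the noise
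$$\Lambda=\frac Td\sum_in_it_i,\qquad u=\frac Td\sum_in_i\zeta_i .$$
The signal never decreases. A skip connection has $v=\sqrt d\,(\Lambda,u)$, so that $y\,v\cdot x=\Lambda t+u\cdot\zeta$.

### 3.1 Networks that memorize

**Memory condition.** There are constants $c_0\ge0$ and $\tau>2+c_0/2$, and a sequence $\nu\to0$, with the following property. Set $b=c_0T\sum_in_i\xi_i$. W.h.p. over the data and the initialization, *every* sequence of updates whose final counts obey $T^2\|n\|^2\le L\mu^2S$ satisfies:

- **(M1)** There is $r\in\mathbb R^P$ with $\|r\|\le T\|n\|/(\ell L^2)$ such that, at every moment of the sequence and with the current counts,
$$f_i=\Lambda t_i+u\cdot\zeta_i+b\xi_i+\tau Tn_i+e_i,\qquad |e_i|\le\nu Tn_i+r_i .$$
- **(M2)** At the end, $|yF(x)-\Lambda t-u\cdot\zeta-b\xi|\le T\|n\|/(\ell\sqrt S)$ for all but a fraction $1/P$ of test points.

A positive $c_0$ may vary by $O(1/d)$. The term $\tau Tn_i$ is the memory. It helps to fit example $i$ and is invisible on test points.

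**Theorem 3.** *Under the memory condition, w.h.p. training stops with $T\|n\|\le C\mu\sqrt S$, and:*

- *(a) if $T=O(\kappa)$ and $\nu\le1/\ell$, then $\epsilon\lesssim p^{-\beta}(1/\ell+T/\kappa)^\beta$;*
- *(b) if $\kappa=o(T)$, then $\epsilon\approx p^{-\beta}$ and $M\approx\|n\|^2\approx S$.*

The scales arise as follows. Reaching $\Lambda=\lambda T$ takes about $d\lambda^2$ updates and leaves about $P\lambda^{-(1+\chi)}$ examples to memorize. These numbers meet at $\lambda=\ell$.

### 3.2 Networks that saturate

Let $F=v\cdot x+G(x)$, with $v=0$ and $G=0$ initially. At each update, $v$ follows SGD, and the branch changes by any deterministic rule depending on its state and the current example.

We say that the branch has **capacity $R$** if it stays in a class $\mathcal G$, independent of the data, with three properties:

- Its members are $R$-Lipschitz.
- They are bounded by $R$ on the ball $|x|\le2$.
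- For any $x_1,\dots,x_P$ in that ball and independent uniform signs, $\mathbb E\sup_{G\in\mathcal G}|\sum_i\pm G(x_i)|\le R\sqrt P$.

**Theorem 4.** *Suppose the branch has capacity $R$ and $T\ge\max(\kappa,L^3R/\sqrt S)$. Suppose also that all members of $\mathcal G$ are even, or that $T\ge dR$. Then w.h.p. training stops, with $v_1\ge LR$ and*
$$\epsilon\lesssim\frac{d+R^2/T^2}{P}.$$

The bound crosses the lazy error $S/P$ at $T=R/\sqrt S$. This is the origin of $T_c$: a larger training set requires more memorization, so a smaller temperature exhausts the capacity.

## 4 Conclusions

In these models, the sign of the effect of SGD noise depends on whether the network can memorize the mistakes that the noise creates. If it can, training to zero loss gives only the one-pass rate. If it cannot, training continues and the error improves. The architecture sets the capacity, and the density of data near the boundary sets the exponents.

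Several questions remain. The errors at low and high $T$ are only bounded from above. For the deep network we have not located $T_c$, and at the temperatures of Theorem 1(c) the skip connection dominates. The benefit proved here comes from suppressed memorization. On images, feature learning may also contribute, and we do not claim that our exponents apply there.

## Appendix A. Properties of the training set

Order the examples so that $t_1\le\dots\le t_P$. The pairs $(y_i,\zeta_i)$ remain i.i.d. and independent of the $t_i$. Let $\omega_i=\zeta_i/|\zeta_i|$, and let $k$ be the largest multiple of $4$ below $d/L^2$. The following hold w.h.p.

- **(D1)** $P^{-2}\le t_i\le L$ and $\sum_i t_i^2\le CP$. For $d\le N\le P/2$, $\ c\le t_N(P/N)^{1/(1+\chi)}\le C$.
- **(D2)** $\big||x_i|-1\big|\le L/\sqrt d$, and $|\omega_i\cdot\omega_j|\le L/\sqrt d$ for $i\ne j$. Also $\sum_i(z\cdot\zeta_i)^2\le4P|z|^2$ for all $z\in\mathbb R^d$.
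- **(D3)** $|\sum_iz_i\zeta_i|=(1+o(1))\sqrt d\,\|z\|$, uniformly over $z\in\mathbb R^P$ with at most $2k$ nonzero entries.
- **(D4)** For $dL^2\le N\le P$, each unit vector $z$ and each label, at least $N/14$ of the first $N$ examples have that label and satisfy $z\cdot\zeta_i\le-1$.

(D1) and (D2) follow from Chernoff bounds, Gaussian tails and the norm of a Gaussian matrix. (D3) is the restricted isometry property (Baraniuk et al., 2008), since $k\log P=o(d)$. (D4) is the Vapnik–Chervonenkis inequality for halfspaces, since $\Pr(Z\le-1)>1/7$. In particular, $t_S$ is of order $1/\ell$.

Given the data and the past, the next updated example is uniform on the unfitted set.

**Lemma 5.** *W.h.p., if training stops, then $\epsilon\le4ML/P$.*

*Proof.* Use the original order of the sample, and fix a list of $m\le P/2$ indices. The predictor produced by these updates is independent of the other examples. If its error exceeds $4mL/P$, it fits them all with probability at most $P^{-2m}$. Sum over the $P^m$ lists and over $m\ge1$. For $M>P/2$ the claim is trivial. ∎

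Suppose that $yF\le\Lambda t+u\cdot\zeta+yH(t,\zeta)+\eta$ for some function $H$, outside a fraction $1/P$ of test points. Given $(t,\zeta)$, we have $yH\le0$ with probability at least $1/2$. Hence, for $a\ge0$,
$$\Pr(yF\le-a)\ge\tfrac1{14}\Pr\big(\Lambda t\le|u|-a-\eta\big)-1/P. \tag{4}$$
This applies in three cases:

- under (M2), with $\eta=T\|n\|/(\ell\sqrt S)$;
- for an even branch, with $\eta=0$;
- for a branch of capacity $R\le T/d$, with $\eta=T/d$.

**Lemma 6.** *In these three cases, w.h.p. training does not stop within $k$ updates.*

*Proof.* If $1\le M\le k$, then (D3) gives $|u|\ge T\|n\|/(2\sqrt d)\ge2\eta$. Also $\Lambda\le TL\sqrt k\|n\|/d\le2|u|$. So (4) gives $\epsilon\ge c$, contradicting Lemma 5. ∎

## Appendix B. The noise-dominated lazy regime

Appendices B and C assume the memory condition. Write $g_i=u\cdot\zeta_i+b\xi_i$, and set
$$\mathcal W=d|u|^2+b^2/c_0,\qquad \mathcal E=d\Lambda^2+\mathcal W+\tau T^2\|n\|^2 .$$
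Terms in $b$ are omitted if $c_0=0$.

**Lemma 7.** *On the event that (D1), (D2) and (M1) hold, every run satisfies, at all times,*
$$\mathcal E\le C\mu^2S,\qquad Tm\le C\mu S,\qquad T\sum_{\rm updates}(-f_i)^+\le C\mu^2S .$$
*In particular, $\Lambda$ and $|u|$ are at most $C\mu\ell$, and training stops almost surely.*

*Proof.* We argue by induction on $m$. One update increases $T\|n\|$ by at most $T$, so (M1) still applies after it.

An update on $i$ increases $\mathcal E$ by $2T(f_i-e_i)+O(T^2)$. The terms $2T|e_i|$ sum to at most $2\nu T^2\|n\|^2+2T\|n\|\|r\|\le\mathcal E/2$. Since $f_i<\kappa$ at each update,
$$\mathcal E/2+2T\sum_{\rm updates}(-f_i)^+\le C\mu Tm .$$
Splitting $\sum_i n_i$ at $i=S$ gives
$$Tm\le\sqrt S\,T\|n\|+d\Lambda/t_S\le C\sqrt{S\mathcal E}.$$
The two inequalities imply the claims. ∎

For the rest of this appendix, $\kappa=o(T)$. Thus $M\le CS\le P$.

**Lemma 8.** *W.h.p., $|b|\le2LT\ell$ throughout training.*

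*Proof.* By Lemma 7, (D1) and (D2), $\sum_i(f_i-b\xi_i)^2\le CT^2\ell^2P$. If $|b|\ge LT\ell$, all but $CP/L^2$ examples therefore satisfy $|f_i-b\xi_i|\le|b|/4$. Such an example is unfitted exactly when $by_i<0$. By (D4), the next update increases $|b|$ with probability at most $C/L^2$.

Each update moves $b$ by $c_0T(1+o(1))$. To exceed $2LT\ell$, the run needs $j\ge cL\ell$ consecutive updates from states with $|b|\ge LT\ell$, at least a third of which increase $|b|$. For a given start and a given $j$, this has probability at most $2^j(C/L^2)^{j/3}\le e^{-j}$. Sum over $j$ and over at most $P$ starts. ∎

**Lemma 9.** *W.h.p., the final noise satisfies $|u_M|>T/L^2$.*

*Proof.* By Lemma 6, $M>k$. Suppose $|u_M|\le T/L^2$, and let $\hat n$ be the count vector of the last $k$ updates.

*Many of these updates use new examples.* Let $J$ be the sum, over these updates, of the count $n_i$ just before the update. At most $J$ of them use a previously updated example. Moreover $J\ge\sum_i\binom{\hat n_i}2$, so $k\le\|\hat n\|^2\le k+2J$.

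By (D3), Lemma 8 and the assumption on $u_M$,
$$\mathcal W_{M-k}\le(1+o(1))T^2\|\hat n\|^2 .$$
An update increases $\mathcal W$ by $2Tg_i+(1+c_0+o(1))T^2$. Since its example is unfitted, $g_i\le\kappa-(\tau-\nu)Tn_i+r_i$. Also $\|r\|\le CT\sqrt d/L^2=o(T\sqrt k)$. Summing over the last $k$ updates,
$$0\le\mathcal W_M/T^2\le(1+o(1))(k+2J)+(1+c_0+o(1))k-2(\tau-\nu)J .$$
Hence $J/k\le(2+c_0)/(2\tau-2)+o(1)\le1-c$. So there is a set $I$ of at least $ck$ examples whose first update is among the last $k$.

*New examples cannot cancel the noise.* Fix $m\le P$, a count vector $\hat n$ of total $k$, and $I\subset\operatorname{supp}\hat n$ with $|I|\ge ck$. Run SGD with the same draws, but never update on $I$. Let $u^{I,m}$ be its noise after $m$ updates, or $0$ if it makes fewer.

This vector is independent of $(\zeta_i)_{i\in I}$. It equals $u_m$ whenever the true run avoids $I$ in its first $m$ updates. Conditionally on everything except $(\zeta_i)_{i\in I}$, the vector
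$$u^{I,m}+\frac Td\sum_i\hat n_i\zeta_i$$
is an isotropic Gaussian with variance at least $cT^2k/d^2$ per coordinate. Bounding its density, its norm is at most $T/L^2$ with probability at most $(C/L)^d$. There are at most $P(2P)^k\le e^d$ triples $(m,\hat n,I)$, so a union bound concludes. ∎

**Proof of Theorem 3(b).** At the end of training, $\eta\le CT/\ell\le|u|/2$ and $\Lambda\le CT\ell$. By (4) and Lemma 9,
$$\epsilon\ge c(L^2\ell)^{-(1+\chi)}-1/P\gtrsim p^{-\beta}.$$
Lemma 5 gives $\epsilon\le4ML/P\lesssim p^{-\beta}$. Together these also give $M\gtrsim S$. Finally, $M\le\|n\|^2\le CS$. ∎

## Appendix C. Low temperature

We prove Theorem 3(a). Let $\delta=1/\ell+T/\kappa$. Condition on values $t_i$ satisfying (D1), and let $\Omega$ be the event that (D2)–(D4) and (M1)–(M2) hold. On $\Omega$, at all times,
$$\|e\|\le C\kappa\sqrt S/\ell,\qquad \|\tau Tn+e\|\le C\kappa\sqrt S. \tag{5}$$
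For $dL^2\le N\le P$, (D4) provides a set $\mathcal I_N$ of at least $N/14$ indices $i\le N$ with $g_i\le-|u|-|b|/2$.

**Step 1: a reference run.** Using the same draws, increase a count $\bar n_i$ whenever the drawn example satisfies
$$\bar f_i:=\bar\Lambda t_i+\tau T\bar n_i<\kappa,\qquad\text{where }\bar\Lambda=\frac Td\sum_j\bar n_jt_j .$$
Let $\bar V$ be the unfitted set of this run. The run is independent of all $(y_i,\zeta_i)$. The proof of Lemma 7, without $u,b,e$, gives $T\bar m\le C\kappa S$ and $T\|\bar n\|\le C\kappa\sqrt S$. Also $\tau T\bar n_i\le\kappa+\tau T$.

Each $\bar f_i$ is nondecreasing, so $\bar V$ is empty once every example has been drawn $\lceil\kappa/(\tau T)\rceil$ times. By the coupon collector bound, this takes at most $CPL\kappa/T$ steps in expectation.

Define
$$D=d(\Lambda-\bar\Lambda)^2+\mathcal W+\tau T^2\|n-\bar n\|^2 .$$
At a step that draws $i$, let $\sigma,\bar\sigma\in\{0,1\}$ indicate whether each run updates. Then $D$ increases by
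$$2T(\sigma-\bar\sigma)(f_i-e_i-\bar f_i)+2T\bar\sigma g_i+O(T^2)(\sigma+\bar\sigma).$$
The update rules give $(\sigma-\bar\sigma)(f_i-\bar f_i)\le0$. The terms in $e_i$ sum to at most $2T\|n+\bar n\|(\nu T\|n\|+\|r\|)$. So on $\Omega$, once both runs have stopped,
$$D\le C\delta\kappa^2S+2\Xi,\qquad \Xi=T\sum_{\rm steps}\bar\sigma g_i. \tag{6}$$

**Step 2: the loss controls the noise.** Let $A^2=|u|^2+b^2/d$ and $\mathcal L=\sum_i(-f_i)^+$. We claim that on $\Omega$, at all times,
$$A^2\le C\kappa^2+C\kappa\mathcal L/S. \tag{7}$$
Suppose $A\ge C'\kappa$, with $C'$ a large constant, and take $N=\lfloor SA/(C'\kappa)\rfloor$. Since $A\le C\kappa\ell$ and $S\ell\le2P$, we have $S\le N\le P/2$. By (D1), $\Lambda t_N\le C\kappa N/S\le A/4$.

On $\mathcal I_N$ we have $g_i\le-A$. By (5), the average of $|\tau Tn_i+e_i|$ over $\mathcal I_N$ is at most $C\kappa\le A/4$. Hence $\mathcal L\ge NA/28\ge cSA^2/\kappa$, which proves (7).

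**Step 3: the two runs end close to each other.** At each step, $\sum_{i\in\bar V}g_i\le AY$, where
$$Y^2=\Big|\sum_{i\in\bar V}\zeta_i\Big|^2+d\Big(\sum_{i\in\bar V}\xi_i\Big)^2 .$$
Independence gives $\mathbb E[Y^2\mid\text{draws}]\le3d|\bar V|$. Therefore
$$\frac TP\,\mathbb E\sum_{\rm steps}Y^2\le3d\,T\,\mathbb E\bar m\le Cd\kappa S .$$
Averaging Lemma 7 over the drawn index gives $\frac TP\mathbb E[1_\Omega\sum_{\rm steps}\mathcal L]\le C\kappa^2S$. With (7) and the duration of the reference run,
$$\frac TP\,\mathbb E\Big[1_\Omega\sum_{{\rm steps}:\,\bar V\ne\emptyset}A^2\Big]\le CL\kappa^3 .$$
Now average $\Xi$ over the drawn index and apply the Cauchy–Schwarz inequality:
$$\mathbb E[1_\Omega\Xi]\le C\sqrt{L\kappa^4dS}\le C\sqrt L\,\kappa^2S/\ell .$$
By (6) and Markov's inequality, w.h.p. $D\le L\delta\kappa^2S$.

**Step 4: the final predictor.** At the end, $f_i\ge\kappa$ for all $i$. Average this over $\mathcal I_N$, with $N$ a large constant multiple of $S$. By (5), $\kappa\le\Lambda t_N+\kappa/2$. Hence $\Lambda\ge c\kappa\ell$.

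Next take $N=\lceil S\delta^\beta\rceil$, which is at least $d\ell$. For $i\in\mathcal I_N$, the inequalities $f_i\ge\kappa$ and $\tau T\bar n_i\le\kappa+\tau T$ give
$$|u|+|b|/2\le\Lambda t_N+\tau T|n_i-\bar n_i|+\tau T+|e_i| .$$
Averaging, and using $1-\beta=2\gamma$,
$$|u|+|b|\le C\Big(\kappa\delta^\gamma+\sqrt{D/N}+T+\|e\|/\sqrt N\Big)\lesssim\kappa\delta^\gamma .$$
By (M2), outside probability $2/P$, a misclassified test point satisfies $\Lambda t\le L(|u|+|b|)+C\kappa/\ell$. It thus has $t\lesssim\delta^\gamma/\ell$. Therefore $\epsilon\lesssim(\delta^\gamma/\ell)^{1+\chi}=(\delta/p)^\beta$. ∎

## Appendix D. High temperature

We prove Theorem 4. Let $a=T\sqrt{k/d}/20$, and let $V$ be the current unfitted set.

**Step 1: training stops.** An update increases $|v|^2$ by at most $2T(\kappa+R)+4T^2\le CT^2\sqrt S$. It increases $v_1$ by at least $Tt_1/\sqrt d$. By (D1), $M\le P^7$, and so $|v|\le2TP^7$ throughout.

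**Step 2: test points and unfitted examples.** We use the following consequence of Theorem 1 of Srebro et al. (2010). Consider a loss with values in $[0,1]$ whose second derivative in the prediction is bounded by $H$, and a class with worst-case Rademacher complexity at most $R/\sqrt P$. With probability $1-\delta$, every member of the class satisfies
$$\text{risk}\le2\,(\text{empirical risk})+C\big(HL^3R^2+\log(1/\delta)\big)/P .$$

Take a smooth step $\psi$ equal to $1$ below $-3a/4$ and to $0$ above $-a/4$, so that $H=C/a^2$. Apply the bound to $\mathcal G$ with the loss $\psi(y(v'\cdot x+G(x)))$, for each $v'$ in an $a/8$-net of the ball $|v|\le2TP^7$. The net has at most $P^{Cd}$ points. Inputs with $|x|>2$ have probability $e^{-cd}$ and can be discarded. Thus w.h.p., at all times,
$$P\Pr(yF\le-a)\le2|V|+N_0,\qquad N_0=C\big(dL+L^5R^2/T^2\big). \tag{8}$$
By the assumption on $T$, we have $d\le N_0\le S$.

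**Step 3: training cannot stop with a weak signal.** We claim that w.h.p.
$$P\Pr(\Lambda_Mt\le a/2)\le56N_0. \tag{9}$$
Suppose not. Since $\Lambda$ is nondecreasing and $\eta\le a/2$, inequalities (4) and (8) show that every visited state with $|u|\ge2a$ has $|V|\ge N_0\ge d$. In particular, $|u_M|<2a$.

By Lemma 6, $m:=M-k>0$. For $0\le j<3k/4$, (D3) gives
$$|u_{m+j}|\ge\big(\tfrac12-o(1)\big)T\sqrt{k/d}-2a\ge2a .$$
So the first $3k/4$ updates after update $m$ are each chosen among at least $d$ examples.

Now fix $m$, and condition on the data and the first $m$ updates. Call a count vector $\hat n$ of total $k$ *admissible* if $|u_m+\frac Td\sum_i\hat n_i\zeta_i|<2a$. By (D3), any two admissible vectors satisfy $\|\hat n-\hat n'\|^2\le k/24$. Fix one of them, if any exists, and let $U$ be its support. Then $|U|\le k$, and every admissible vector has total count at most $k/24$ outside $U$.

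Thus at least $k/2$ of those $3k/4$ updates must fall in $U$, each from a state with $|V|\ge d$. This has probability at most $2^k(k/d)^{k/2}\le(2/L)^k$. Summing over $m\le P^7$ proves (9).

**Step 4: the test error.** Since $N_0\le S$, (9) gives $\Lambda_M\ge ca\ell$. Hence $v_1=\sqrt d\,\Lambda_M\ge cL^2R$.

At fixed $(y,\zeta)$, the branch is $R/\sqrt d$-Lipschitz in $t$. So the final $yF$ increases in $t$ with slope at least $\Lambda_M/2$. If a point with $\Lambda_Mt\ge4a$ is misclassified, halving its $t$ gives a point with $yF\le-a$.

The density $\rho$ of $t$ obeys $\rho(2t)\le2^\chi\rho(t)$. By (9), and by (8) with $V=\emptyset$,
$$\epsilon\le\Pr(\Lambda_Mt\le4a)+2^{1+\chi}\Pr(yF\le-a)\le CN_0/P .\qquad ∎$$

## Appendix E. Application to the networks

### E.1 Kernel dynamics

Rescaling $T$ by a constant, assume $\Theta'(0)=1$. Set
$$c_2=\Theta''(0)/2,\qquad c_0=\Theta(0)+c_2/d,\qquad \tau=\Theta(1)-\Theta(0)-1 .$$
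Condition (2) gives $\tau>2+c_0/2$ for large $d$.

Let $Q_{ij}=(\omega_i\cdot\omega_j)^2-1/d$ for $i\ne j$, and $Q_{ii}=0$. By (D1) and (D2), $\cos^2(x_i,x_j)=(\omega_i\cdot\omega_j)^2+O(L^3d^{-3/2})$ for $i\neq j$. A Taylor expansion gives
$$K(x_i,x_j)=c_0|x_i||x_j|+x_i\cdot x_j+\big(\tau+O(L/\sqrt d)\big)1_{i=j}+c_2Q_{ij}+O(L^3d^{-3/2}). \tag{10}$$

On the sphere, the kernel $(\omega\cdot\omega')^2-1/d$ has one nonzero eigenvalue, $2/(d(d+2))$, with multiplicity below $d^2$. Also $\mathbb EQ_{ij}^4\le C/d^4$. Separating the terms with four distinct indices,
$$\mathbb E\operatorname{Tr}Q^4\le C(P^4/d^6+P^3/d^4)\le Cd^{-2/5}.$$
So w.h.p. $e_i=O(L/\sqrt d)\,Tn_i+T(Bn)_i$, for a fixed matrix $B$ with $\|B\|\le Ld^{-1/10}$.

We bound $Bn$ uniformly in time by the Rademacher–Menshov argument. Cut a sequence of $m$ updates at the times $\lfloor jm/2^q\rfloor$, where $P\le2^q<2P$. Every initial segment consists of at most one dyadic block from each of $q+1$ levels, plus at most $m/P$ updates.

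Counts are nonnegative, so the blocks of one level satisfy $\sum\|Bn^{\rm block}\|^2\le\|B\|^2\|n\|^2$. The leftover updates change each coordinate by at most $\|B\|m/P$. Hence the vector of maxima over time of $|(Bn)_i|$ has norm at most $(q+2)\|B\|\|n\|$. Since $\ell\le d^{1/15}$, this proves (M1) with $\nu=CL/\sqrt d$.

For all but a fraction $P^{-2}$ of test points, the off-diagonal expansion (10) holds against every example. The quadratic terms sum to $c_2T\,\omega^\top\Sigma\,\omega$, where $\Sigma=\sum_in_iy_i(\omega_i\omega_i^\top-I/d)$. This matrix is traceless, with $\|\Sigma\|_F^2\le(1+\|Q\|)\|n\|^2$. By the Hanson–Wright inequality, $|\omega^\top\Sigma\,\omega|\le CL\|n\|/d$ outside probability $P^{-2}$. The remainders sum to $O(TmL^3d^{-3/2})$. Both contributions are $o(T\|n\|/(\ell\sqrt S))$, which proves (M2).

Theorem 3 now gives the kernel part of Theorem 1.

For the network $f$, the tangent kernel has profile $\Theta_5$, defined by $\rho_0(z)=\Theta_0(z)=z$ and
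$$\rho_l=\rho_{l-1}\,q(\rho_{l-1})+\tfrac1\pi\sqrt{1-\rho_{l-1}^2},\qquad \Theta_l=\Theta_{l-1}\,q(\rho_{l-1})+\rho_l,$$
where $q(z)=\frac12+\frac1\pi\arcsin z$. We have $\Theta_5(1)=6$, and the recursion gives:

| $l$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\rho_l(0)$ | 0.318 | 0.494 | 0.605 | 0.681 | 0.736 |
| $\Theta_l(0)$ | 0.318 | 0.686 | 1.060 | 1.430 | 1.792 |
| $\Theta_l'(0)$ | 1 | 0.958 | 0.913 | 0.871 | 0.836 |

Thus $3\Theta_5'(0)+\frac32\Theta_5(0)<5.3$. Both $\Theta_5(z)$ and $z+4\Theta_5(z)$ satisfy (2).

### E.2 The deep network

We use Theorem 3.1 of Arora et al. (2019). At fixed depth and for two inputs of norm at most one, the initial tangent kernel is within $\varepsilon$ of its limit with probability $1-\delta$, once the width exceeds a polynomial in $1/\varepsilon$ and $\log(1/\delta)$. By homogeneity this extends to norm at most two.

Call an input with $1/2\le|x|\le2$ *regular* if:

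- its initial tangent kernel with every example is within $d^{-2}$ of the limit;
- $|f(W_0,x)|\le L$;
- all its initial preactivations exceed $h^{-2}$ in modulus.

Each preactivation is Gaussian given the previous layer, with variance of order one outside probability $e^{-ch}$. So for large $C_0$, a fixed input fails to be regular with probability at most $P^{-3}$. W.h.p., all examples and all but a fraction $P^{-2}$ of test points are regular, and $\sqrt h/2\le\|W_0^l\|_F\le2h$ for every $l$.

At a regular input, the activation pattern is constant on a ball $\|W-W_0\|\le h^{-C}$. On that ball, $W\mapsto f(\bar W,x)$ has first and second derivatives at most $h^C$. By Euler's identity, normalization changes the initial kernel by
$$-\sum_lf(W_0,x)f(W_0,x')/\|W_0^l\|_F^2=O(L^2/h).$$
Let $K$ have profile $z+4\Theta_5(z)$. While the weights stay in the ball,
$$F(x)=T\sum_in_iy_iK(x_i,x)+O\big(Tm/d^2+h^{C}T^2m^2\big).$$

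Sequences in the memory condition have $Tm\le\mu\sqrt{LPS}$. For $\mu\le2P^{-C_1}$ with $C_1$ large, they stay in the ball and the remainder is $O(Tm/d^2)$. This is negligible in (M1) and (M2). So E.1 and Theorem 3 give Theorem 1(a) and (b).

For every $W$, the normalized branch is $h^C$-Lipschitz and vanishes at $0$. It therefore has capacity $R=2h^C\sqrt P$. For large $C_1$, the range $T\ge P^{C_1}$ implies $T\ge dR$, and Theorem 4 gives Theorem 1(c). ∎

### E.3 The shallow network

Let $\tau=\mathbb E\phi(Z)^2$, and let $\hat\phi_j(z)$ be the normalized Hermite coefficients of $\phi(z\,\cdot)$. Then
$$\mathbb E\,\Phi(x)\cdot\Phi(x')=\sum_j\hat\phi_j(|x|)\,\hat\phi_j(|x'|)\cos^j(x,x').$$
The odd coefficients vanish. Our assumptions and Gaussian integration by parts give $\hat\phi_0(z)=O((z-1)^2)$ and $\hat\phi_2(z)=O(|z-1|)$. By (D1), (D2) and Hoeffding's inequality, w.h.p.
$$\|\Phi(x_i)\|^2=\tau+O(L/\sqrt d),\qquad \Phi(x_i)\cdot\Phi(x)=O(L^4/d^2). \tag{11}$$
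The second estimate holds for every other example $x$. It also holds, simultaneously in $i$, for all but a fraction $1/P$ of test points.

By pairing, $\theta_0\cdot\Phi\equiv0$. Without normalization, (11) therefore gives the memory condition with $c_0=0$ for all $T$. Theorem 3(b) then proves the last claim of Theorem 2.

With normalization, write $G=\theta\cdot\Phi/\|\theta\|$. An update reads
$$\theta\leftarrow\Big(1-\frac{Ty_iG(x_i)}{\|\theta\|^2}\Big)\theta+\frac{Ty_i}{\|\theta\|}\Phi(x_i).$$
The increment is orthogonal to $\theta$, so $1\le\|\theta\|^2\le1+CT^2m$.

Let $\varrho=T\|n\|$. We show by induction that $|G(x_i)|\le2\tau T(n_i+m/P)$ as long as $\varrho\le\varrho_0$, a small constant. If this held at all earlier times, then $T\sum_{\rm updates}|G(x_i)|\le4\tau\varrho^2$. Unrolling the recursion gives
$$\theta=\big(1+O(\varrho^2)\big)\theta_0+T\sum_i\big(1+O(\varrho^2)\big)n_iy_i\Phi(x_i).$$
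By (11),
$$y_iG(x_i)=\tau Tn_i\big(1+O(\varrho^2+L/\sqrt d)\big)+O(TmL^4/d^2),$$
which closes the induction. Likewise $|G(x)|\le CTmL^4/d^2$ on the test points covered by (11). The Gram matrix of the $\Phi(x_i)$ is $\tau I+o(1)$ in operator norm, so
$$c\varrho\le\|\theta-\theta_0\|\le C\varrho\qquad\text{for }\varrho\le\varrho_0. \tag{12}$$

For $\mu\le2T_c/L$, the memory condition thus holds with $c_0=0$ and $\nu=C(L\mu^2S+L/\sqrt d)$. If $T\le\kappa\le T_c/\ell$, then $\nu\le1/\ell$. Theorem 3 and (12) give Theorem 2(a) and (b).

For (c), the branch lies in the class $\{\theta\cdot\Phi:\|\theta\|=1\}$ of even functions. We have $\|\Phi\|\le\|\phi\|_\infty$. W.h.p. $\Phi$ is $C$-Lipschitz, because the matrix of the $w_j$ has norm $O(\sqrt h)$. So the capacity is a constant $R\ge1$. Theorem 4 gives the bound on $\epsilon$, and $|v|\ge L$.

If $\varrho$ stayed below $\varrho_0$, we would have
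$$|v|^2\le2T\sum_{\rm updates}\big(\kappa+|G(x_i)|\big)+4T^2M\le C\varrho_0^2,$$
a contradiction. If $T<\varrho_0/2$, then $\varrho$ must visit $[\varrho_0/2,\varrho_0]$, and (12) gives $\Delta w\ge c$. Otherwise the first update alone moves $\theta$ by $T\|\Phi(x_i)\|\ge c$. ∎
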